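# Repeated self-distillation with arbitrary norm penalties: Optimal stopping and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In self-distillation, a model is repeatedly refit to its own predictions, and the number of rounds acts as a regularization parameter. The existing statistical theory concerns quadratic penalties, which excludes the Lasso and neural networks that learn their features. We analyze self-distillation for least-squares regression with an arbitrary seminorm penalty, starting from a teacher that may be arbitrarily under-regularized. Under Gaussian noise, a suitably stopped student attains the rate prescribed by the localized Gaussian complexity of the penalty. It loses a constant factor when this complexity scales polynomially, and at most a logarithmic factor otherwise. In particular, self-distilled two-layer ReLU networks with weight decay attain the minimax rate over their variation ball. We also determine the limits of this phenomenon. The logarithm is necessary for some norms, and for Rademacher or skewed noise, self-distillation can be polynomially worse than penalization.

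## 1 Introduction

A fitted model can be used to relabel its own training set, and a second model from the same class can then be fit to the new labels. This procedure, known as *self-distillation*, receives no new information about the target, and yet the student is often more accurate than its teacher [8]. When repeated indefinitely, it shrinks the fit to a trivial function. It must therefore be stopped early.

Mobahi et al. [14] analyzed this process for regression in a Hilbert space with a quadratic penalty. They showed that each round damps the coefficients of the fit in a fixed eigenbasis, so that a few rounds can reduce overfitting, while many rounds lead to underfitting. Later work has developed a detailed theory for ridge penalties, usually allowing the student to reuse the original labels [3, 6, 15]. Recent results include precise risk asymptotics [5] and optimality among spectral shrinkage estimators [11]. However, there is no fixed eigenbasis for the $\ell_1$-norm, the nuclear norm, or weight decay on a network whose hidden layer is trained. For such penalties, self-distillation is a nonlinear proximal point iteration. Bungert et al. [4] give geometric conditions under which its small-step limit coincides with the path of penalized estimates, but general norms do not satisfy them. We know of no published risk bound that covers a general norm.

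A single round of penalized least squares, by contrast, is governed for every norm by a localized Gaussian complexity [2, 23]. That theory compares the estimate with the original labels, which self-distillation discards after the first round. Later students see noise that has passed through many nonlinear fits, and that may have come to resemble signal. Can they still recover the accuracy of a well-tuned penalized estimator?

We settle this question for squared loss.

- For Gaussian noise the answer is yes, for every seminorm and every schedule of small penalty weights (Theorem 1). The loss is a constant factor for classes of polynomial complexity, and at most a logarithm in general. For two-layer ReLU networks in dimension $d$, we obtain the minimax rate $n^{-(d+3)/(2d+3)}$ with no logarithmic factor (Corollary 1).
- The logarithm cannot be removed in general (Theorem 2).
- For Rademacher noise, and for bounded skewed noise, the answer is no. There are norms for which every stopping rule loses a power of $n$ (Theorem 3).

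We calibrate the stopping time by a critical radius, and combine a telescoping inequality with a localized bound on the noise, as Raskutti et al. [19] and Wei et al. [24] do for kernel boosting. Two further facts drive our upper bound. First, the iterates stay close to the sum of the signal and the iterates obtained from noise alone. Second, the noise iterates are dominated in convex order by a Gaussian vector *at every round*.

Section 2 describes the procedure, Section 3 states our results, and Section 4 applies them to particular penalties. The proofs are in Section 5, with supporting lemmas proved in the appendix.

## 2 Background and problem formulation

We observe $y_i=f^*(x_i)+\xi_i$ at fixed design points $x_1,\dots,x_n$. We write $\langle u,v\rangle_n=\frac1n\sum_i u_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. When applied to functions, these expressions refer to their values at the design points.

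### 2.1 Self-distillation and early stopping

Let $\mathcal F$ be a linear space of functions with a seminorm $\Omega$. A *schedule* is a deterministic sequence of positive weights $\lambda_t$ whose partial sums $\Lambda_T=\sum_{t\le T}\lambda_t$ diverge. Starting from the labels $f^0(x_i)=y_i$, self-distillation computes

$$
f^t\in\arg\min_{f\in\mathcal F}\Big\{\tfrac12\|f-f^{t-1}\|_n^2+\lambda_t\,\Omega(f)\Big\},\qquad t=1,2,\dots \tag{1}
$$

We assume that the minimum is attained, as it is in all of our examples. The teacher $f^1$ is the usual penalized estimator. When $\mathcal F$ is rich and $\lambda_1$ is small, it nearly interpolates the noisy labels.

### 2.2 Reduction to proximal maps

For $\theta\in\mathbb R^n$, let $J(\theta)=\inf\{\Omega(f): f(x_i)=\theta_i\text{ for all }i\}$. This function is a seminorm on a subspace of $\mathbb R^n$, and is infinite elsewhere. Define

$$
P_\lambda(v)=\arg\min_u\big\{\tfrac12\|u-v\|_n^2+\lambda J(u)\big\},\qquad \Phi_T=P_{\lambda_T}\circ\dots\circ P_{\lambda_1}.
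$$

The vector of fitted values at round $t\ge1$ is $\theta^t=\Phi_t(y)$, and $\Omega(f^t)=J(\theta^t)$.

The map $P_\lambda$ is odd and non-expansive, and hence so is $\Phi_T$. The optimality condition states that $u=P_\lambda(v)$ if and only if $p=(v-u)/\lambda$ satisfies

$$
\langle p,u\rangle_n=J(u)\qquad\text{and}\qquad |\langle p,u'\rangle_n|\le J(u')\quad\text{for all }u'. \tag{2}
$$

It follows that

$$
\|P_\lambda(v)\|_n^2=\sup_u\big\{2\langle v,u\rangle_n-\|u\|_n^2-2\lambda J(u)\big\}. \tag{3}
$$

In particular, the left-hand side is convex in $v$, non-increasing in $\lambda$, and at least $\|v\|_n^2-2\lambda J(v)$.

## 3 Main results

### 3.1 Assumptions

Throughout, $w$ denotes a standard Gaussian vector in $\mathbb R^n$. Our upper bound uses the following condition.

**Noise condition.** We have $\xi=\sigma h(w)$ for an odd map $h:\mathbb R^n\to\mathbb R^n$ that is 1-Lipschitz in the Euclidean norm.

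This condition covers every centered Gaussian vector with covariance at most $\sigma^2I$. It also covers independent noise that is uniform on $[-\sigma,\sigma]$.

Fix a radius $R>0$, and define the localized Gaussian complexity

$$
\mathcal G_n(\delta,R)=\mathbb E\sup\big\{\langle w,u\rangle_n:\ J(u)\le R,\ \|u\|_n\le\delta\big\}.
$$

We call $\delta_n\in[\sigma/\sqrt n,\sigma]$ a *critical radius of order* $\kappa\in[0,1]$ if

$$
\sigma\,\mathcal G_n(\delta,R)\le\delta_n^{2-\kappa}\,\delta^{\kappa}\qquad\text{for all }\delta\in(0,\delta_n]. \tag{4}
$$

For $\kappa=0$, this is the usual critical inequality $\sigma\mathcal G_n(\delta_n,R)\le\delta_n^2$. It always has a solution, and so places no restriction on $\Omega$. If the unit ball of $J$ has metric entropy of order $\epsilon^{-\alpha}$ with $\alpha<2$, then Dudley's entropy integral allows us to take $\kappa=1-\alpha/2$.

Our benchmark is a single round with the weight

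$$
\lambda^*=2\delta_n^2/R .
$$

When $\Omega(f^*)\le R$, this estimator has mean-squared error at most $34\delta_n^2$. Bounds of this type are standard, and this one follows from Lemmas 1–3 below.

### 3.2 Upper bound for a general penalty

With the convention $2/0=\infty$, define

$$
\ell_n=\min\Big\{\frac2\kappa,\ \log_2\frac{2\sigma}{\delta_n}\Big\}\qquad\text{and}\qquad\Lambda^*=4\ell_n\lambda^* .
$$

Note that $1\le\ell_n\le\log_2(2\sqrt n)$.

**Theorem 1.** *Suppose that the noise condition holds, and let $\delta_n$ be a critical radius of order $\kappa$. For any schedule, the following claims hold with probability at least $1-e^{-n\delta_n^2/(2\sigma^2)}$.*

*(a) For every $T$ with $\Lambda_T\ge\Lambda^*$,*

$$
\|f^T-f^*\|_n\le 6\delta_n+2\inf_{f\in\mathcal F}\Big\{\|f-f^*\|_n+\sqrt{\Lambda_T\,\Omega(f)}\Big\}.
$$

*(b) Suppose also that $\Omega(f^*)\le R$ and that $\lambda_t\le\Lambda^*$ for all $t$. At the first round $T$ with $\Lambda_T\ge3\Lambda^*$,*

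$$
\|f^T-f^*\|_n^2\le300\,\ell_n\delta_n^2\qquad\text{and}\qquad\Omega(f^T)\le14R .
$$

The theorem places no lower limit on the weights. If a learner uses the same weight $\lambda\ll\lambda^*$ in every round, then about $\ell_n\lambda^*/\lambda$ rounds repair the resulting overfitting, without any further access to the labels. The bound on $\Omega(f^T)$ will allow us to control the error at new covariates.

### 3.3 Lower bounds

We first show that the factor $\ell_n$ has the correct order in the worst case.

**Theorem 2.** *Let $\xi$ be standard Gaussian and $\sigma=1$. There is a universal constant $c>0$ such that, for all large $n$, one can find a norm $\Omega$, a target $f^*$, and a critical radius $\delta_n$ of order $0$ for $R=\Omega(f^*)$ with the following property. With probability tending to one, for all schedules with $\sup_t\lambda_t\le\lambda^*/160$,*

$$
\inf_{T\ge1}\|f^T-f^*\|_n^2\ge c\,\delta_n^2\log n .
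$$

The usual theory of penalized estimators needs only sub-Gaussian tails, so one might expect the same to be true of Theorem 1. It is not.

**Theorem 3.** *Let the $\xi_i$ be i.i.d. from a bounded distribution with mean zero and variance $\sigma^2=1$, which is either Rademacher or has a non-zero third moment. For all large $n$, one can find a norm $\Omega$, a target $f^*$, and a critical radius $\delta_n$ of order $0$ for $R=\Omega(f^*)$ such that, with probability tending to one:*

*(a) a single round with weight $\lambda^*$ has squared error at most $9\delta_n^2$;*

*(b) for all schedules with $\sup_t\lambda_t\le\lambda^*/(14\sqrt n)$, we have $\inf_{T\ge1}\|f^T-f^*\|_n^2\ge n^{1/50}\delta_n^2$.*

Both lower bounds apply even to a stopping rule that knows $f^*$. We have not optimized the exponent $1/50$. A weaker guarantee does survive for arbitrary noise.

**Proposition 1.** *If $\Omega(f^*)\le R$, then for every noise vector $\xi$, every $T$ and every $\mu>0$,*

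$$
\|f^T-f^*\|_n\le2\sqrt{R\Lambda_T}+\|P_\mu(\xi)\|_n+\frac{\mu}{\mu+\Lambda_T}\|\xi\|_n .
$$

When $\|P_{\lambda^*}(\xi)\|_n\lesssim\delta_n$ and $\|\xi\|_n\lesssim\sigma$, stopping at $\Lambda_T\asymp(\sigma/\delta_n)^{2/3}\lambda^*$ gives squared error of order $\sigma^{2/3}\delta_n^{4/3}$. The last term in this bound decays polynomially in $\Lambda_T$. The main step in proving Theorem 1 is to show that the decay is exponential under the noise condition.

## 4 Consequences for various penalties

### 4.1 Two-layer networks with weight decay

Let the covariates lie in the unit ball of $\mathbb R^d$, and put $\tilde x=(x,1)$. Let $\mathcal F$ consist of the networks $f(x)=\sum_j a_j\langle v_j,\tilde x\rangle_+$ of any finite width. Let $\Omega(f)$ be the infimum of the weight decay penalty $\frac12\sum_j(a_j^2+\|v_j\|_2^2)$ over all representations of $f$.

By rescaling each neuron, $\Omega(f)$ equals the infimum of $\sum_j|a_j|$ over representations with $\|v_j\|_2=1$. It is therefore a norm, known as the variation norm [1]. By Carathéodory's theorem, the update (1) amounts to training both layers of a network of width $n+1$ or more to global optimality.

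**Corollary 1.** *Fix $d\ge2$ and $\sigma,R>0$. For all large $n$ and every design, $\delta_n^2=Cn^{-\frac{d+3}{2d+3}}$ defines a critical radius of order $3/(d+3)$. Under the conditions of Theorem 1(b), the stopped network satisfies*

$$
\|f^T-f^*\|_n^2\le C'n^{-\frac{d+3}{2d+3}}
$$

*with probability at least $1-c_1\exp(-c_2n^{d/(2d+3)})$. If the covariates are drawn i.i.d. from any distribution $\mathbb P_X$ on the ball, independently of the noise, then the same bound holds in $L^2(\mathbb P_X)$. The constants depend only on $(d,\sigma,R)$.*

For uniform covariates and Gaussian noise, this rate matches the minimax lower bound over the variation ball [16, 25]. The upper bounds in those papers concern a single, suitably regularized fit, and they carry logarithmic factors.

### 4.2 The Lasso

Now let $\mathcal F$ consist of the linear functions $x\mapsto\langle\beta,x\rangle$ on $\mathbb R^p$, with penalty $\|\beta\|_1$. Suppose only that each column of the design matrix has $\|\cdot\|_n$-norm at most one. The Gaussian maximal inequality gives $\mathcal G_n(\delta,R)\le R\sqrt{2\log(2p)/n}$, and so Theorem 1 with $\kappa=0$ yields the following.

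**Corollary 2.** *Suppose that $\delta_n^2=\sigma R\sqrt{2\log(2p)/n}$ lies in $[\sigma^2/n,\sigma^2]$. Under the conditions of Theorem 1(b), and with the probability stated there,*

$$
\|f^T-f^*\|_n^2\le300\log_2(2\sqrt n)\;\sigma R\sqrt{\frac{2\log(2p)}{n}} .
$$

Up to the factor $\log n$, this is the minimax rate over $\ell_1$-balls for well-conditioned high-dimensional designs [18].

## 5 Proof of main results

### 5.1 Proof of Theorem 1

We use three lemmas, all proved in Appendix A. The first separates the signal from the noise.

**Lemma 1.** *For all $\theta,v\in\mathbb R^n$, we have $\|\Phi_T(\theta+v)-\theta-\Phi_T(v)\|_n^2\le4\Lambda_TJ(\theta)$.*

We are thus led to the *noise iterates* $z^t=\Phi_t(\xi)$, with $z^0=\xi$. The second lemma shows that no convex function is larger on them, on average, than on Gaussian noise.

**Lemma 2.** *Under the noise condition, $\mathbb E\,\Gamma(z^t)\le\mathbb E\,\Gamma(\sigma w)$ for every $t\ge0$ and every convex function $\Gamma:\mathbb R^n\to[0,\infty)$.*

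The third lemma controls $\psi(\mu)=\mathbb E\|P_\mu(\sigma w)\|_n^2$, the amount of Gaussian noise that survives one round with weight $\mu$.

**Lemma 3.** *For each integer $j\ge0$, the weight $\mu_j=2^{-j\kappa}\lambda^*$ satisfies $\psi(\mu_j)\le9\cdot4^j\delta_n^2$.*

**Contraction of the noise.** Let $V_t=\mathbb E\|z^t\|_n^2$. Expanding $\|z^{t-1}\|_n^2$ around $z^t$ and using (2), we find that

$$
\|z^{t-1}\|_n^2\ge\|z^t\|_n^2+2\lambda_tJ(z^t). \tag{5}
$$

In particular, $\|z^t\|_n$ is non-increasing. Fix $\mu>0$, and apply Lemma 2 to the convex function $\Gamma=\|P_\mu(\cdot)\|_n^2$. By (3) and (5),

$$
\psi(\mu)\ge\mathbb E\|P_\mu(z^t)\|_n^2\ge V_t-2\mu\,\mathbb EJ(z^t)\ge V_t-\frac{\mu}{\lambda_t}(V_{t-1}-V_t).
$$

Rearranging gives $(1+\lambda_t/\mu)(V_t-\psi(\mu))\le V_{t-1}-\psi(\mu)$.

If $\lambda_t\le\mu$, then $1+\lambda_t/\mu\ge2^{\lambda_t/\mu}$. If $\lambda_t>\mu$, then Lemma 2 directly yields

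$$
V_t\le\mathbb E\|P_\mu(z^{t-1})\|_n^2\le\psi(\mu). \tag{6}
$$

In both cases,

$$
(V_t-\psi(\mu))_+\le2^{-\lambda_t/\mu}\,(V_{t-1}-\psi(\mu))_+ . \tag{7}
$$

**Iteration over scales.** Let $t(a)$ be the first index $t\ge0$ with $\Lambda_t\ge a$. We claim that

$$
V_{t(a+4\mu)}\le\psi(\mu)+\tfrac18V_{t(a)}\qquad\text{for all }a\ge0. \tag{8}
$$

If $\Lambda_{t(a)}>a+\mu$, then $\lambda_{t(a)}>\mu$, and the claim follows from (6) and monotonicity. Otherwise, $\Lambda_{t(a+4\mu)}-\Lambda_{t(a)}\ge3\mu$, and the claim follows from (7).

Let $j_0=\lceil\log_2(\sigma/\delta_n)\rceil$, so that $V_0\le\sigma^2\le4^{j_0}\delta_n^2$. We apply (8) with $\mu=\mu_j$ for $j=j_0-1,\dots,0$ in turn. By Lemma 3, each application turns the bound $18\cdot4^{j+1}\delta_n^2$ into the bound $18\cdot4^j\delta_n^2$. Since $1-2^{-\kappa}\ge\kappa/2$, the total weight used is

$$
4\lambda^*\sum_{j=0}^{j_0-1}2^{-j\kappa}\le4\lambda^*\min\{j_0,2/\kappa\}\le\Lambda^* .
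$$

Hence $V_{t_0}\le18\delta_n^2$ at $t_0=t(\Lambda^*)$.

The function $w\mapsto\|z^{t_0}\|_n$ is $(\sigma/\sqrt n)$-Lipschitz. By Gaussian concentration, with the stated probability we have

$$
\|z^T\|_n\le(\sqrt{18}+1)\delta_n\le6\delta_n\qquad\text{for all }T\ge t_0.
$$

We work on this event from now on.

**Part (a).** Let $\theta$ and $\theta^*$ be the value vectors of $f$ and $f^*$. Non-expansiveness gives $\|\Phi_T(\theta^*+\xi)-\Phi_T(\theta+\xi)\|_n\le\|\theta-\theta^*\|_n$. Combining this with Lemma 1,

$$
\|\theta^T-\theta^*\|_n\le2\|\theta-\theta^*\|_n+2\sqrt{\Lambda_TJ(\theta)}+\|z^T\|_n ,
$$

which proves the claim.

**Part (b).** We have $\Lambda_T\le4\Lambda^*$ and $\Lambda^*R=8\ell_n\delta_n^2$. Thus part (a) bounds the squared error by $(6+2\sqrt{32})^2\ell_n\delta_n^2\le300\,\ell_n\delta_n^2$.

To bound the penalty, we use (2) to obtain

$$
\|\theta^{t-1}-\theta^*\|_n^2\ge\|\theta^t-\theta^*\|_n^2+2\lambda_t\big(J(\theta^t)-R\big).
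$$

The sequence $J(\theta^t)$ is non-increasing, because $\theta^{t-1}$ is a candidate in round $t$. Summing over $t_0<t\le T$ and using $\Lambda_{t_0}\le2\Lambda^*$ gives

$$
2(\Lambda_T-\Lambda_{t_0})\big(J(\theta^T)-R\big)\le\big(6\delta_n+2\sqrt{2\Lambda^*R}\big)^2\le25\Lambda^*R .
$$

Since $\Lambda_T-\Lambda_{t_0}\ge\Lambda^*$, we conclude that $J(\theta^T)\le14R$. ∎

### 5.2 Proof of Theorem 2

**A common reduction.** In both lower bounds, $\mathcal F$ is a coordinate subspace of $\mathbb R^n$. We write its elements as $(u,s)$, where $s$ is a single coordinate. For a norm $N$ and a number $S>0$ to be chosen, we set

$$
\Omega(u,s)=\frac{N(u)+|s|}{n},\qquad f^*=(0,S),\qquad R=\frac Sn .
$$

The update (1) then decouples. The vector $u^t$ minimizes $\frac12\|u-u^{t-1}\|_2^2+\lambda_tN(u)$, starting from pure noise. The scalar $s^t$ is obtained by soft-thresholding $S+\xi_s$ at level $\Lambda_t$.

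Suppose that $|\xi_s|\le S/2$. Once $\Lambda_T\ge S$, we have $|s^T-S|\ge S/2$. Therefore the squared error is at least $S^2/(4n)$ at every round, provided that

$$
\|u^T\|_2\ge S/2\qquad\text{whenever }\Lambda_T\le S. \tag{9}
$$

**The norm.** Let $L$ be the largest integer with $64^{2L}\le n$, and put $S=L/8$. Let $u$ consist of blocks $u_1,\dots,u_L$ of sizes $n_k=64^{2L-k}$. Define

$$
a_k=\|u_k\|_2/\sqrt{n_k},\qquad b_k=n_ka_k,\qquad b_0=0,
$$

and

$$
N'(u)=\max_{0\le k<L}(b_k+2b_{k+1}),\qquad N(u)=\max\Big\{N'(u),\ \frac12\sum_kb_k\Big\}.
$$

The second term in $N$ allows a single large step to remove all the blocks together. We will show that small steps remove them one at a time.

Write $a_k^0$ for the amplitudes of the noise. Then

$$
\langle w,(u,s)\rangle\le\big(2\max_ka_k^0+|w_s|\big)\big(N(u)+|s|\big).
$$

Since $\mathbb E\max_ka_k^0\le1+\sum_k\sqrt{2/n_k}\le2$, we have $\mathcal G_n(\delta,R)\le5S/n$. Thus $\delta_n^2=5S/n$ is critical, and $\lambda^*=10$. The schedules under consideration therefore satisfy $\lambda_t\le1/16$.

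With probability tending to one, $|\xi_s|\le S/2$ and $a_k^0\in[1/2,2]$ for all $k$. We work on this event.

**The iterates for $N'$.** We first run the iteration with $N'$ in place of $N$. By the subdifferential formula for a maximum, there is a probability vector $(\pi^t_k)_{0\le k<L}$, supported on the indices that attain the maximum at $u^t$, such that $u^t$ is also the update for the penalty $\sum_k\pi_k^t(b_k+2b_{k+1})$. That update is blockwise soft-thresholding. Setting $m_k^t=\sum_{r\le t}\lambda_r\pi_k^r$ and $m^t_L=0$, we obtain

$$
a_k^t=\big(a_k^0-m_k^t-2m_{k-1}^t\big)_+,\qquad\sum_km_k^t=\Lambda_t. \tag{10}
$$

If $k\ge1$ and $\pi_k^t>0$, then comparing the indices $k$ and $k-1$ shows that $b_k\le2b_{k+1}$ at $u^t$. Hence, in the first round at which $m_k$ is positive,

$$
a_k^t\le\tfrac{2}{64}a^t_{k+1}\le\tfrac1{16}\qquad\text{and}\qquad m_k^t\le\tfrac1{16}. \tag{11}
$$

Now let $k\ge0$, and consider the first round $t$ at which $m_{k+1}$ is positive. Applying (10) and (11) to the index $k+1$ gives $2m_k^t\ge\frac12-\frac18$, so that $m_k^t\ge3/16$. If $k\ge1$, then $m_k$ has grown by at least $1/8$ since the round in which (11) held for the index $k$. Therefore $a_k^t=0$. Both conclusions persist in later rounds.

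Fix a round $t\ge1$, and let $K$ be the largest index with $m_K^t>0$. By downward induction and (10),

$$
\Lambda_t\ge\frac{3K}{16},\qquad a_k^t=0\ \text{ for }1\le k<K,\qquad a_k^t=a_k^0\ \text{ for }k\ge K+2. \tag{12}
$$

**Conclusion.** Among the untouched blocks, we have $b_{k+1}\le b_k/16$. Thus (12) gives $\sum_kb_k\le4\max_kb_k\le2N'(u^t)$, which means that $N(u^t)=N'(u^t)$. Since $N\ge N'$ everywhere, the vectors $u^t$ are also the iterates for $N$.

If $\Lambda_T\le S$, then (12) gives $K\le2L/3\le L-2$ for large $n$. The last block is then untouched, so that $\|u^T\|_2\ge8^L/2\ge S/2$. This proves (9). Finally, $S^2/(4n)=S\delta_n^2/20$ and $S\asymp\log n$. ∎

### 5.3 Proof of Theorem 3

We use the reduction (9) again. As in the lower bounds for matching pursuit [9, 12], we first prescribe a slow trajectory, and then build a norm that generates it. Let $\tau=6/5$, $\omega=1/45$ and $a=24/25$.

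**Lemma 4.** *For any $D>0$ and $K\ge1$, there is a basis $v_0,\dots,v_K$ of $\mathbb R^{K+1}$ with $\|v_k\|_2=D\omega^{k/2}$ and the following property. Put $r_j=(v_j-v_{j+1})/\tau^j$ for $0\le j<K$, and $H_k=aD^2(\omega/\tau)^k$. Then for all $j$ and $k$,*

$$
|\langle r_j,v_k\rangle|\le H_k,\qquad|\langle v_0,v_k\rangle|\le3H_k,
$$

*and $\langle r_j,v_k\rangle=H_k$ when $j\in\{k-1,k\}$.*

See Appendix A.4 for the proof.

Set $\gamma=\sqrt n/\log n$ and $D^2=\gamma/7$. Let $K$ be the largest integer with $\tau^K\le D\omega^{K/2}$, and put $S=\tau^K$. Then $K=O(\log n)$. Since $\log\tau/\log(\tau/\sqrt\omega)>0.087$, we also have $S/n^{1/50}\to\infty$.

Let $m=n-K-2$ and $M=\sqrt m$. Write $u=(u_1,u_2)\in\mathbb R^m\times\mathbb R^{K+1}$, and let $\xi^{(1)}$ be the noise in the first block.

**A set far from its reflection.** There is a set $W$ on the sphere of radius $M$ in $\mathbb R^m$ with two properties. First, with probability tending to one, $\xi^{(1)}$ lies within distance $\log n$ of $W\cup(-W)$. Second, all $\eta,\eta'\in W$ satisfy $\|\eta+\eta'\|_2^2\ge4\gamma$, and hence

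$$
-M^2+2\gamma\le\langle\eta,\eta'\rangle\le M^2. \tag{13}
$$

For Rademacher noise, take $W=\{\eta\in\{\pm1\}^m:\sum_i\eta_i\ge\gamma\}$. The first property follows from the central limit theorem. The second holds because $\|\eta+\eta'\|_2^2=2\|\eta+\eta'\|_1\ge4\gamma$.

For noise bounded by $b$ with third moment $\nu\ne0$, take the points of the sphere with $\|\eta\|_\infty\le2b$ and $\sum_i\eta_i^3\ge m|\nu|/2$. With probability tending to one, $M\xi^{(1)}/\|\xi^{(1)}\|_2$ lies in $W\cup(-W)$, and its distance from $\xi^{(1)}$ is bounded in probability. Moreover,

$$
m|\nu|\le\sum_i(\eta_i^3+\eta_i'^3)\le12b^2\sqrt m\,\|\eta+\eta'\|_2,
$$

which gives the second property for large $n$.

**The trajectory and the norm.** Since $D/M\to0$, there is an $\alpha\in(1/5,1/4)$ with $\alpha(1-4\alpha)M^2=(1+3a)D^2$. Equivalently,

$$
H:=\alpha^2M^2+aD^2=\tfrac13\big(\alpha(1-\alpha)M^2-D^2\big).
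$$

For $\eta\in W$, let $X(\cdot)$ be the polygonal path with vertices

$$
X_{-1}=(\eta,0),\qquad X_0=(\alpha\eta,v_0),\qquad X_k=(0,v_k)\quad(1\le k\le K).
$$

It starts at $X(0)=X_{-1}$, and spends time $3$ on the first edge and time $\tau^k$ on the edge leaving $X_k$ for $k\ge0$. Its total duration exceeds $S$. The negatives of its successive velocities are

$$
q_{-1}(\eta)=\tfrac13\big((1-\alpha)\eta,-v_0\big),\qquad q_0(\eta)=(\alpha\eta,r_0),\qquad q_k=(0,r_k)\quad(1\le k<K).
$$

Let $Q$ collect all these vectors as $\eta$ ranges over $W$, and define the norm

$$
N(u)=\max\Big\{\frac M5\|u_1\|_2,\ \sup_{q\in Q}|\langle q,u\rangle|\Big\}.
$$

We claim that, at each vertex, $N$ equals the inner product with the vector $q$ of each adjacent edge. Below, $\eta'$ ranges over $W$.

- *At $X_{-1}$*, the vector $q_{-1}(\eta)$ gives $(1-\alpha)M^2/3$, and no $q_{-1}(\eta')$ gives more in absolute value. All other terms in $N$ are at most $\alpha M^2\le(1-\alpha)M^2/3$.
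- *At $X_0$*, both $q_{-1}(\eta)$ and $q_0(\eta)$ give $H$. The vector $q_{-1}(\eta')$ gives $\frac13(\alpha(1-\alpha)\langle\eta,\eta'\rangle-D^2)$. This lies in $[-H,H]$ by (13), because $\alpha(1-\alpha)\gamma\ge4\gamma/25\ge D^2$. The vector $q_0(\eta')$ gives $\alpha^2\langle\eta,\eta'\rangle+aD^2\in[-H,H]$. The remaining terms are at most $\max\{aD^2,\alpha M^2/5\}\le H$.
- *At $X_k$ with $k\ge1$*, the first block vanishes, and the claim is Lemma 4.

Since $N$ is convex and dominates $\langle q,\cdot\rangle$, the two functions agree along the whole edge belonging to $q$. Consequently, $\|X(\cdot)\|_2$ is non-increasing, and so it is always at least $\|v_K\|_2\ge S$. Moreover, by (2), a round with weight $\lambda$ maps $X(\Lambda)$ to $X(\Lambda+\lambda)$ whenever these points lie on a common edge.

**Part (a).** Bounding the three groups of coordinates separately gives

$$
n\mathcal G_n(\delta,R)\le5S+\sqrt{(K+1)n\delta^2}+S.
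$$

Thus $\delta_n^2=7S/n$ is critical for large $n$, and $\lambda^*=14$.

On the event that $\xi^{(1)}$ is within $\log n$ of $W\cup(-W)$, we have $\langle\xi^{(1)},u_1\rangle\le2M\|u_1\|_2\le10N(u)$. By (2), the map $P_{\lambda^*}$ sends $(\xi^{(1)},0,0)$ to zero. Non-expansiveness gives $\|P_{\lambda^*}(\xi)\|_n=O(\sqrt{K/n})=o(\delta_n)$. Lemma 1 then bounds the error by $(\sqrt8+o(1))\delta_n\le3\delta_n$.

**Part (b).** We work on the same event. By oddness, in proving (9) we may assume that $\xi^{(1)}$ is within $\log n$ of some $\eta\in W$. Then $\|u^0-X(0)\|_2=O(\log n)$.

For large $n$, all vectors in $Q$ have length at most $M$. Thus a round with weight $\lambda$ moves any point by at most $\lambda M$, and the path moves by at most $\lambda M$ in time $\lambda$. At most $K$ rounds straddle a vertex, and each of them adds at most $2\lambda_tM\le2$ to the distance from the path. The other rounds do not increase this distance, by non-expansiveness.

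Hence $\|u^T-X(\Lambda_T)\|_2=O(\log n)$ whenever $\Lambda_T\le S$, which proves (9). Finally, $S^2/(4n)=S\delta_n^2/28\ge n^{1/50}\delta_n^2$ for large $n$. ∎

### 5.4 Proof of Proposition 1

The argument parallels the analysis of the pure greedy algorithm by DeVore and Temlyakov [7]. Let $\rho_t=\|z^t\|_n$ and $\bar\rho=\|P_\mu(\xi)\|_n$. The vector $z^{t-1}-P_\mu(\xi)$ is a signed combination of vectors satisfying the inequality in (2), with total weight $\mu+\Lambda_{t-1}$. Hence

$$
\rho_t^2\le\langle z^{t-1},z^t\rangle_n\le\bar\rho\,\rho_t+(\mu+\Lambda_{t-1})J(z^t).
$$

We also have $\lambda_tJ(z^t)=\langle z^{t-1}-z^t,z^t\rangle_n\le\rho_t(\rho_{t-1}-\rho_t)$. Together, these bounds yield

$$
(\mu+\Lambda_t)\rho_t\le(\mu+\Lambda_{t-1})\rho_{t-1}+\lambda_t\bar\rho,
$$

which also holds trivially when $\rho_t=0$. Telescoping and applying Lemma 1 completes the proof. ∎

### 5.5 Proof of Corollary 1

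Let $\kappa=3/(d+3)$. We prove the following bound in Appendix A.5.

**Lemma 5.** *For every design in the unit ball and all $\delta,R>0$, we have $\mathcal G_n(\delta,R)\le C_dR^{1-\kappa}\delta^\kappa/\sqrt n$.*

Condition (4) therefore holds with $\delta_n^{2-\kappa}=C_d\sigma R^{1-\kappa}/\sqrt n$. Since $\ell_n\le2/\kappa$, the fixed design claim follows from Theorem 1(b).

For random design, we apply that result conditionally on the covariates. It places $f^T-f^*$ in the convex symmetric class $\mathcal H=\{g:\Omega(g)\le15R\}$, which is uniformly bounded by $b=15\sqrt2R$. Let $\mathcal R(\delta)$ be the expected Rademacher complexity of $\mathcal H_\delta=\{g\in\mathcal H:\|g\|_{L^2(\mathbb P_X)}\le\delta\}$.

Symmetrization and contraction give $\mathbb E\sup_{\mathcal H_\delta}\|g\|_n^2\le\delta^2+8b\mathcal R(\delta)$. Comparing Rademacher with Gaussian averages, and applying Lemma 5 and Jensen's inequality, we obtain

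$$
\mathcal R(\delta)\le Cn^{-1/2}\big(\delta^2+8b\mathcal R(\delta)\big)^{\kappa/2}.
$$

It follows that $\mathcal R(\delta)\le\delta^2/b$ when $\delta^2$ is a sufficiently large multiple of $n^{-1/(2-\kappa)}$. For such a $\delta$, Theorem 14.1 of [23] states that

$$
\|g\|_{L^2(\mathbb P_X)}^2\le2\|g\|_n^2+\delta^2\qquad\text{for all }g\in\mathcal H,
$$

with probability at least $1-c_1e^{-c_2n\delta^2/b^2}$. Taking $g=f^T-f^*$ proves the claim. ∎

## 6 Discussion

We have shown that the statistical effect of self-distillation does not require a Hilbert space structure. Under Gaussian noise, many weakly regularized rounds attain the standard guarantee for one well-tuned round, for every seminorm, up to a factor whose worst-case order is exactly $\log n$. Unlike penalization, however, self-distillation is sensitive to features of the noise beyond its tails.

Several questions remain. The norms in our lower bounds were built for the purpose, and we do not know whether the Lasso or two-layer networks suffer either loss. We also do not know whether the self-distilled Lasso attains the faster rates available for exactly sparse targets. Finally, Theorem 1 assumes squared loss, exact minimization in each round, and weights fixed in advance. It would be useful to cover cross-entropy loss, as well as weights determined by a tolerance on the training error, as in [14].

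## Appendix A: Proof of technical lemmas

### A.1 Proof of Lemma 1

Assume that $J(\theta)<\infty$. Let $u^t=\Phi_t(\theta+v)$ and $v^t=\Phi_t(v)$, and let $p^t$ and $q^t$ be the corresponding vectors in (2). Then

$$
\langle p^t-q^t,u^t-v^t\rangle_n=J(u^t)+J(v^t)-\langle p^t,v^t\rangle_n-\langle q^t,u^t\rangle_n\ge0 .
$$

The vectors $e^t=u^t-v^t-\theta$ satisfy $e^0=0$ and $e^{t-1}=e^t+\lambda_t(p^t-q^t)$. Hence

$$
\|e^{t-1}\|_n^2-\|e^t\|_n^2\ge2\lambda_t\langle p^t-q^t,e^t\rangle_n\ge-2\lambda_t\langle p^t-q^t,\theta\rangle_n\ge-4\lambda_tJ(\theta).
$$

Summing over $t$ proves the claim. ∎

### A.2 Proof of Lemma 2

We can write $z^t=\sigma F(w)$, where $F$ is odd and 1-Lipschitz. In particular, $\mathbb EF(w)=0$. The rest of the proof is the Brownian form of the Maurey–Pisier argument [17].

Let $B$ and $B'$ be independent standard Brownian motions in $\mathbb R^n$. By the Clark–Ocone formula,

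$$
F(B_1)=\int_0^1A_s\,dB_s,\qquad A_s=\mathbb E\big[DF(B_1)\mid(B_r)_{r\le s}\big],
$$

and each $A_s$ has operator norm at most one. Put $Z=\int_0^1(I-A_sA_s^\top)^{1/2}\,dB'_s$. By Lévy's characterization, $F(B_1)+Z$ is standard Gaussian. Since $\mathbb E[Z\mid B]=0$, Jensen's inequality gives

$$
\mathbb E\,\Gamma(\sigma F(B_1))\le\mathbb E\,\Gamma\big(\sigma(F(B_1)+Z)\big)=\mathbb E\,\Gamma(\sigma w).\qquad∎
$$

### A.3 Proof of Lemma 3

Put $\delta=2^{-j}\delta_n$ and $Z=\sup\{\langle\sigma w,u\rangle_n:J(u)\le R,\ \|u\|_n\le\delta\}$. Condition (4) gives $\mathbb EZ\le\mu_jR/2$. By Markov's inequality, $Z\le\mu_jR$ with probability at least $1/2$.

Let $u=P_{\mu_j}(\sigma w)$. By (2) and homogeneity,

$$
\|u\|_n^2+\mu_jJ(u)=\langle\sigma w,u\rangle_n\le Z\Big(\frac{J(u)}R+\frac{\|u\|_n}\delta\Big).
$$

With probability at least $1/2$, we therefore have $\|u\|_n\le\mu_jR/\delta\le2^{j+1}\delta_n$. The function $w\mapsto\|u\|_n$ is $(\sigma/\sqrt n)$-Lipschitz, so Gaussian isoperimetry yields

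$$
\sqrt{\psi(\mu_j)}\le2^{j+1}\delta_n+\sigma/\sqrt n\le3\cdot2^j\delta_n.\qquad∎
$$

### A.4 Proof of Lemma 4

Let $(g_0,\dots,g_4)=(1,\,1.8,\,1.2,\,0.7,\,0.3)$, and $g_i=0$ for $i\ge5$. We prescribe the Gram matrix

$$
\langle v_j,v_k\rangle=D^2\omega^{\max(j,k)}g_{|j-k|}.
$$

After normalization to unit diagonal, its off-diagonal row sums are at most $2\sum_{i\ge1}\omega^{i/2}g_i<0.6$. It is therefore positive definite, and such a basis exists. Direct calculation gives

$$
\frac{\langle r_j,v_k\rangle}{D^2(\omega/\tau)^k}=
\begin{cases}
\tau^i(g_i-g_{i-1}),& i=k-j\ge1,\\[2pt]
(\omega/\tau)^i(g_i-\omega g_{i+1}),& i=j-k\ge0 .
\end{cases}
$$

The first expression equals $0.96=a$ at $i=1$, and has absolute value at most $0.864$ for $i\ge2$. The second equals $0.96$ at $i=0$, and has absolute value at most $1/30$ for $i\ge1$. Finally, $|\langle v_0,v_k\rangle|/H_k=\tau^kg_k/a\le2.25$. ∎

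### A.5 Proof of Lemma 5

We combine a multiscale decomposition of the neurons, of the type used by Siegel [21], with a small-ball argument in the manner of Kuelbs and Li [10] and Talagrand [22]. By homogeneity, we may take $R=1$. The constants $C$ depend only on $d$.

**Decomposition.** For a unit vector $v\in\mathbb R^{d+1}$, let $\chi_v(x)=\mathbf 1\{\langle v,\tilde x\rangle>0\}$, and consider the metric

$$
\varrho(v,v')=\|v-v'\|_2+\|\chi_v-\chi_{v'}\|_n^2 .
$$

We use Haussler's packing lemma in its shatter function form [13, Lemma 5.14]. If a family of sets picks out $O(m^d)$ subsets of any $m$ points, then at most $C\epsilon^{-d}$ of its members have pairwise symmetric differences of measure at least $\epsilon$. The lemma is stated for uniform measures on finite sets, and extends to any probability measure by sampling.

Halfspaces through the origin of $\mathbb R^{d+1}$ satisfy this hypothesis. We take the measure to be the average of the empirical measure of the $\tilde x_i$ and the uniform measure on the sphere. The latter gives the symmetric difference of two halfspaces mass at least $\|v-v'\|_2/\pi$. We thus obtain $2^{-j}$-nets $T_j$ for $\varrho$ with $|T_j|\le C2^{jd}$, for all $j\ge0$.

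Assign to each $u\in T_j$ with $j\ge1$ a parent $u'\in T_{j-1}$ with $\varrho(u,u')\le2^{1-j}$, and set $\zeta_u=\chi_u-\chi_{u'}$. For $u\in T_0$, set $\zeta_u=\chi_u$. In both cases, $\|\zeta_u\|_n^2\le2^{1-j}$, and $|\langle u,\tilde x\rangle|\le\sqrt2\cdot2^{1-j}$ on the support of $\zeta_u$. Hence the family

$$
\mathcal D_j=\big\{\langle u,\tilde x\rangle\zeta_u,\ \ 2^{1-j}\tilde x^{(l)}\zeta_u\ :\ u\in T_j,\ 1\le l\le d+1\big\},
$$

where $\tilde x^{(l)}$ is the $l$th coordinate of $\tilde x$, has at most $C2^{jd}$ members. Each has $\|\cdot\|_n$-norm at most $4\cdot2^{-3j/2}$.

Fix $L$ with $2^{-L}<1/n$. Given $v$, choose $u_L\in T_L$ with $\varrho(v,u_L)\le2^{-L}$, and let $u_{L-1},\dots,u_0$ be its ancestors. Then $\chi_v=\chi_{u_L}$ on the design, and $\|v-u_j\|_2\le2^{1-j}$. On the design, we thus have

$$
\langle v,\tilde x\rangle_+=\sum_{j=0}^L\big(\langle u_j,\tilde x\rangle+\langle v-u_j,\tilde x\rangle\big)\zeta_{u_j}.
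$$

The $j$th term is a combination of $d+2$ members of $\mathcal D_j$, with coefficients in $[-1,1]$.

**Small-ball estimate.** Fix an integer $k\ge0$, and let

$$
A=\big\{z\in\mathbb R^n:\ \sqrt n\,|\langle z,g\rangle_n|\le4\cdot2^{-3k/2-|j-k|}\ \text{ for all }j\le L,\ g\in\mathcal D_j\big\}.
$$

By the decomposition, $\sqrt n\,\langle z,\theta\rangle_n\le C2^{-3k/2}$ whenever $z\in A$ and $J(\theta)\le1$.

Šidák's inequality [20] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Measured in standard deviations, our slabs have half-width at least $2^{(j-k)/2}$ for $j\ge k$, and at least $2^{-5(k-j)/2}$ for $j<k$. Therefore

$$
-\log\mathbb P(w\in A)\le C\sum_{j\ge k}2^{jd}e^{-2^{j-k}/2}+C\sum_{j<k}2^{jd}(1+k-j)\le C2^{kd}.
$$

Gaussian concentration for the Euclidean distance to $A$ now gives

$$
\mathbb E\operatorname{dist}(w,A)\le\sqrt{-2\log\mathbb P(w\in A)}\le C2^{kd/2}.
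$$

Splitting $w$ into its projection onto $A$ and a remainder, we conclude that

$$
\sqrt n\,\mathcal G_n(\delta,1)\le C\big(2^{-3k/2}+\delta\,2^{kd/2}\big).
$$

For $\delta\le\sqrt2$, choosing $2^k\asymp\delta^{-2/(d+3)}$ proves the claim. For larger $\delta$, we have $\mathcal G_n(\delta,1)=\mathcal G_n(\sqrt2,1)$. ∎
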